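# On the Fundamental Limit of Model Protection in Federated Learning against Eavesdropping Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately an eavesdropper on one client's uplink can learn that client's model when the client uploads model increments. Maity and Chakrabarti gave a lower bound on the final mean squared error of a linear eavesdropper. We first replace their inequality by an identity, which contains an additional positive series and needs no stability assumption. We then remove the restriction on the eavesdropper. For smooth strongly convex objectives, we determine the minimax protection against all estimators, up to absolute constants. The result is explicit in the sampling and interception probabilities, the learning rate, the number of local steps, the server–client mismatch, and the noise. An attack with linear cost per round attains it. We also determine the minimax protection for smooth nonconvex objectives.

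## I. Introduction

In Federated Learning (FL), clients train a common model by exchanging updates with a server while keeping their data local [1]. Much of the security literature asks what these updates reveal about the data [2]. The trained model is valuable too, and a third party who overhears the updates may try to rebuild it.

The form of the messages matters for this threat. Transmitting innovations instead of states was proposed for secrecy in remote estimation by Tsiamis, Gatsis and Pappas [3]. Maity and Mai [4] computed the exact error of an eavesdropper who replaces each lost innovation by a fixed scalar multiple of its previous estimate. Their agent transmits in every round, and its state is the sum of its messages. They left adaptive weights as an open problem.

Maity and Chakrabarti [5] brought the question to FL, where a client is sampled at random and restarts from the server's model. They call an algorithm FLIP if clients upload increments and FLOP if clients upload models. Their main theorem bounds from below the protection of FLIP against a linear eavesdropper. Later work adds defenses, namely dynamic quantization [6] and shifts shared over a secret channel [7]. Learner-private optimization [8] treats the complementary situation, in which the adversary sees the query points but not the gradients.

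The bound in [5] leaves two questions open. The first is how far it lies from the true error. The second is how much protection survives against a better adversary. The bound is written in terms of the adversary's own errors, which are treated as deterministic, and a favorable initial guess can make it zero. We answer both questions.

- We compute the final protection exactly in the setting of [5] (Theorem 1). Whenever the protection is finite, it exceeds the earlier bound by an explicit series, which is positive unless all uploads vanish.
- We determine, up to absolute constants, the minimax protection against all adversaries for smooth strongly convex objectives (Theorem 2). Here the uploads and the server model may depend on past client sampling. This is our main result.
- We do the same for smooth nonconvex objectives (Theorem 3).

For example, consider identical clients and a public initial model within distance $R$ of the optimum. Let $\beta$ be the probability that a round yields an intercepted message. With $K$ local steps of size $\eta$ on an $L$-smooth strongly convex objective, the protection is of order
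$$(1-\beta)\min\{1,\eta KL/\beta\}^3R^2 .$$

Several of our tools are classical. The cubic exponent corresponds to Bakhvalov's rate for randomized integration of Lipschitz functions, and we borrow his idea of hiding bumps with random signs; see [9]. Our attack is a control-variate estimator related to [10], [11]. These tools need adaptation here, because the sequence being summed must come from gradient descent and may depend on the same random variables that sample it.

**Notation:** The superscripts $\mathrm a,\mathrm c,\mathrm s$ refer to the adversary, the client and the server. Vector norms are Euclidean, $\operatorname{Var}(X)=\mathbb E\|X-\mathbb EX\|^2$, and $x_+=\max\{x,0\}$. We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$, and $A\asymp B$ if also $B\lesssim A$. These constants do not depend on the dimension or on any other parameter.

## II. Problem Formulation

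Let $x^{\rm c}_t\in\mathbb R^d$ be the model of the monitored client, $x^{\rm a}_t$ the adversary's estimate, and $e_t=x^{\rm c}_t-x^{\rm a}_t$. As in [5], protection is measured by $\mathbb E\|e_t\|^2$ as $t\to\infty$.

### A. Federated Learning Architecture

Let $\delta_t\in\{0,1\}$ indicate whether the client is sampled in round $t$. A sampled client starts from the server model $x^{\rm s}_t$ and uploads an increment $\xi_t$, so that
$$x^{\rm c}_{t+1}=x^{\rm c}_t+\delta_t(\xi_t+\zeta_t),\qquad \zeta_t=x^{\rm s}_t-x^{\rm c}_t. \tag{1}$$
Let $\tau_t$ be the last round before $t$ in which the client was sampled. We set $\tau_t=-1$ if there is none, and $\xi_{-1}=0$.

Let $\Phi(x)$ be the result of $K$ gradient steps of size $\eta$ on the client's objective $f$, starting from $x$. Put $U(x)=\Phi(x)-x$ and $U_t=U(x^{\rm s}_t)$. We write
$$\xi_t=U_t+\omega_t,\qquad x^{\rm s}_{t+1}=x^{\rm s}_t+U_t+v_t. \tag{2}$$
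The term $\omega_t$ is noise in the client's increment, defined whether or not the client is sampled. The term $v_t$ is the mismatch caused by the other clients and by the aggregation rule, which we leave unspecified as in [5]. It may depend on $\delta_t$, on $\omega_t$ and on the past. We denote by $\mathcal F_t$ the history before round $t$, which determines $x^{\rm s}_t$.

A system is *admissible* if the following conditions hold.

- **(A1)** $f$ is $m$-strongly convex with an $L$-Lipschitz gradient, and its minimizer $x^*$ satisfies $\|x^{\rm s}_0-x^*\|\le R$.
- **(A2)** $x^{\rm c}_0=x^{\rm s}_0$ is deterministic, and $\|x^{\rm s}_0\|\le R_0$.
- **(A3)** Given $\mathcal F_t$, each of $v_t$ and $\omega_t$ has a mean of norm at most $D$ and a variance at most $\nu^2$.

The case $R_0=0$ describes a public initial model. For admissible systems we assume
$$a:=\eta Km,\qquad b:=\eta KL,\qquad 0<2a\le b\le1. \tag{3}$$

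For instance, consider FedAvg with exact gradients, in which every client's objective $f_i$ satisfies $\|\nabla f_i-\nabla f\|\le\Delta$. A gradient step on $f$ is nonexpansive, so $\|v_t\|\le\eta K\Delta$. Hence (A3) holds with $D=\nu=\eta K\Delta$.

### B. Adversary Eavesdropping Model & Estimation Dynamics

Let $\mu_t\in\{0,1\}$ indicate successful eavesdropping. The variables $\delta_t$ and $\mu_t$ are independent Bernoulli variables with means $p,\gamma\in(0,1]$, and the pair is independent of $(\mathcal F_t,\omega_t)$. We put
$$o_t=\delta_t\mu_t,\qquad \beta=p\gamma .$$

An *adversary* is any rule that computes $x^{\rm a}_t$ from the *view* $(\delta_k,\mu_k,o_k\xi_k)_{k<t}$ and independent private randomness. It may know all the numerical parameters above, and its computing power is unlimited.

The *linear adversary* of [5] chooses a matrix $M$ and estimates $\zeta^{\rm a}_t$ of $\zeta_t$. Starting from $w_0=0$, it follows
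$$\begin{aligned}
\xi^{\rm a}_t&=\mu_t\xi_t+(1-\mu_t)Mw_t,\\
w_{t+1}&=\delta_t\xi^{\rm a}_t+(1-\delta_t)w_t,\\
x^{\rm a}_{t+1}&=x^{\rm a}_t+\delta_t(\xi^{\rm a}_t+\zeta^{\rm a}_t).
\end{aligned} \tag{4}$$

An unrestricted adversary could have the limit of one particular system built in. Lower bounds against all adversaries therefore need some uncertainty about the system. By a *prior* we mean a distribution on finitely many systems, known to the adversary. Under a prior, expectations also average over the system.

## III. Protection Analysis

### A. Exact Protection against the Linear Adversary

This subsection uses only (1) and (4). As in [5, Theorem 1], we take $0<\gamma<1$ and treat $e_0$, $\xi_t$ and $r_t=\zeta_t-\zeta^{\rm a}_t$ as deterministic. Define
$$G=(I-(1-\gamma)M)^{-1},\qquad \tilde\xi_t=\xi_t-Mw_t,\qquad \ell_t=\mathbb E[\xi_{\tau_t}],$$
$$g_t=e_0+p\sum_{k=0}^t\big(r_k+(1-\gamma)G(\xi_k-M\ell_k)\big).$$
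With $s_t=\mathbb E\tilde\xi_t$, the bound of [5] reads
$$\liminf_{t\to\infty}\mathbb E\|e_t\|^2\ge\liminf_{t\to\infty}\big(\|g_t\|^2+\Theta_t\big), \tag{5}$$
where
$$\Theta_t=(1-p)\|s_t+r_t\|^2+p\gamma\|s_t\|^2+\tfrac{(1-p)\gamma}{1-\gamma}\|r_t\|^2+\operatorname{Var}(\xi_{\tau_t}).$$
It is stated under a condition on the spectral radius of $M$. We need only that $G$ exists.

**Theorem 1.** *Let $c_t=r_t+(1-\gamma)G(I-M)\xi_t$ and*
$$Q=\sum_{t=0}^\infty\Big(p(1-p)\|c_t\|^2+p\gamma(1-\gamma)\,\mathbb E\|G\tilde\xi_t\|^2\Big)\in[0,\infty].$$
*Then*
$$\liminf_{t\to\infty}\mathbb E\|e_t\|^2=\liminf_{t\to\infty}\|g_t\|^2+Q .$$

*Proof.* By (1) and (4),
$$e_{t+1}-e_t=\delta_t\big(r_t+(1-\mu_t)\tilde\xi_t\big),\qquad w_{t+1}-w_t=\delta_t\big(\xi_t-w_t-(1-\mu_t)\tilde\xi_t\big).$$
Let $C=G-I=(1-\gamma)GM$ and
$$y_t=e_t-Cw_t=e_t-(1-\gamma)G(\xi_t-\tilde\xi_t). \tag{6}$$
Substitution gives
$$y_{t+1}-y_t=\delta_t\big(c_t+(\gamma-\mu_t)G\tilde\xi_t\big).$$
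Given the past, this increment has the deterministic mean $pc_t$ and the variance $p(1-p)\|c_t\|^2+p\gamma(1-\gamma)\|G\tilde\xi_t\|^2$. Thus $y_t-\mathbb Ey_t$ is a martingale, and $\operatorname{Var}(y_t)$ increases to $Q$.

Suppose that $Q=\infty$. Keeping only the outcomes with $\delta_t=1$, we have
$$\mathbb E\|e_{t+1}\|^2\ge p\gamma\,\mathbb E\|e_t+r_t\|^2+p(1-\gamma)\,\mathbb E\|e_t+r_t+\tilde\xi_t\|^2 .$$
The right side is at least $p\gamma\operatorname{Var}(e_t)$, and also at least $p\gamma(1-\gamma)\mathbb E\|\tilde\xi_t\|^2$. By (6), $\operatorname{Var}(y_t)\le2\operatorname{Var}(e_t)+2\|G\|^2\mathbb E\|\tilde\xi_t\|^2$. Hence $\mathbb E\|e_{t+1}\|^2\to\infty$.

Suppose that $Q<\infty$. Then $\mathbb E\|\tilde\xi_t\|^2\to0$, so (6) gives $\operatorname{Var}(e_t)\to Q$. To find the mean, note that $\ell_0=0$ and $\ell_{k+1}-\ell_k=p(\xi_k-\ell_k)$. Therefore $g_t=e_0+p\sum_{k\le t}c_k+C\ell_{t+1}$. With $q_t=\xi_{\tau_t}-w_t$, this yields
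$$\mathbb Ee_{t+1}=g_t-C\,\mathbb Eq_{t+1}.$$
Finally, $\mathbb Eq_{t+1}=(1-p)\mathbb Eq_t+p(1-\gamma)s_t$ and $s_t\to0$, so $\mathbb Eq_t\to0$. ∎

*Remark 1.* Theorem 1 implies (5) and identifies its gap. The implication is clear if $Q=\infty$. If $Q<\infty$, we claim that $\Theta_t\to0$.

We know that $s_t\to0$, which suffices when $p=1$. When $p<1$, the variable $\tilde\xi_t$ equals $\xi_t-M\xi_{t-1}$ with probability at least $p\gamma$, and $\xi_t-M\xi_{t-2}$ with probability at least $p\gamma(1-p)$. Both vectors therefore tend to zero. It follows that $\xi_t-\xi_{t-1}\to0$ and $(I-M)\xi_t\to0$. Since $t-\tau_t$ has a geometric tail, $\operatorname{Var}(\xi_{\tau_t})\to0$. Since $c_t\to0$, also $r_t\to0$. This proves the claim.

Thus, when the protection is finite, (5) captures the bias and misses the whole variance $Q$. If some upload is nonzero, the first such $\xi_t$ has $w_t=0$, and so $Q>0$. ∎

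### B. A Stronger Attack

We now turn to admissible systems and drop the assumption that the signals are deterministic. The protection will be expressed through
$$S=\frac{D^2}{a^2}+\frac{\nu^2}{a},\qquad V=\frac{\nu^2}{a\beta},$$
$$\Psi_1=(1-\beta)\min\Big\{1,\frac b\beta\Big\}^3R^2,\quad \Psi_2=\frac{D^2}{a^2}\log^2\Big(1+\frac{aR}D\Big),\quad \Psi_3=V\log\Big(1+\frac{R^2}V\Big).$$
We set $\Psi_2=0$ if $D=0$, and $\Psi_3=0$ if $\nu=0$. We also write $\sigma^2=D^2+\nu^2$.

Let $\theta$ be the first round with $o_t=1$. For $t>\theta$, let $\lambda_t$ be the last such round before $t$. Our adversary estimates the increment of every round, including those in which the client is idle:
$$\hat\xi_t=\begin{cases}\xi_\theta,&t\le\theta,\\ \xi_{\lambda_t}+\dfrac{o_t}\beta(\xi_t-\xi_{\lambda_t}),&t>\theta.\end{cases} \tag{7}$$
The values for $t\le\theta$ are assigned once round $\theta$ is over.

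**Lemma 1.** *If $b\le2\beta$ and $T\ge1/\beta$, then every admissible system satisfies*
$$\mathbb E\Big\|x^{\rm s}_T-x^{\rm s}_0-\sum_{t<T}\hat\xi_t\Big\|^2\lesssim\Psi_1+T^2D^2+\frac{T\nu^2}\beta .$$

*Proof.* By (2) and (7), the error equals $E_1+E_2+E_3$, where
$$E_1=\sum_{t<T}(v_t-\omega_t),\quad E_2=\sum_{\theta<t<T}\Big(1-\frac{o_t}\beta\Big)(\xi_t-\xi_{\lambda_t}),\quad E_3=\sum_{t<\min\{\theta,T\}}(\xi_t-\xi_\theta).$$
Splitting $E_1$ into conditional means and a martingale gives $\mathbb E\|E_1\|^2\lesssim T^2D^2+T\nu^2$.

Since $o_t$ is independent of $(\mathcal F_t,\omega_t)$, the terms of $E_2$ are martingale differences. Hence
$$\mathbb E\|E_2\|^2=\frac{1-\beta}\beta\sum_{t<T}\mathbb E\big[\mathbf 1_{\theta<t}\|\xi_t-\xi_{\lambda_t}\|^2\big].$$
For the noise, $\mathbb E\|\omega_t\|^2\le\sigma^2$ and
$$\mathbb E\big[\mathbf 1_{\theta<t}\|\omega_{\lambda_t}\|^2\big]=\sum_{k<t}\beta(1-\beta)^{t-1-k}\mathbb E\|\omega_k\|^2\le\sigma^2 .$$
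Let $X_k=\|x^{\rm s}_{k+1}-x^{\rm s}_k\|$. The map $U$ is $2b$-Lipschitz by Proposition 1(a) in the Appendix, so
$$\mathbf 1_{\theta<t}\|U_t-U_{\lambda_t}\|\le2b\sum_{k<t}X_k\,\mathbf 1\{o_{k+1}=\dots=o_{t-1}=0\}.$$
Although $X_k$ may depend on $o_0,\dots,o_k$, it is independent of the indicator beside it. By Minkowski's inequality, the $L^2$ norm of the right side is at most $2b\sum_{k<t}(\mathbb EX_k^2)^{1/2}(1-\beta)^{(t-1-k)/2}$. We apply Young's convolution inequality with $\sum_{j\ge0}(1-\beta)^{j/2}\le2/\beta$ and obtain
$$\mathbb E\|E_2\|^2\lesssim\frac{1-\beta}\beta\Big(\frac{b^2}{\beta^2}\sum_{k<T}\mathbb EX_k^2+T\sigma^2\Big). \tag{8}$$
Convexity was not used in (8). Proposition 1(c) and $b\le2\beta$ now give $\mathbb E\|E_2\|^2\lesssim\Psi_1+T\sigma^2/\beta$.

To bound $E_3$, consider the event $\theta=n\ge1$ and let $H=\sum_{j<n}\|v_j\|$. Since $\Phi$ is nonexpansive, $\|U(\Phi(x))\|\le\|U(x)\|$, and so $\|U_{k+1}\|\le\|U_k\|+2b\|v_k\|$. Also $\|U_0\|\le2bR$, because $U(x^*)=0$. Thus $\|U_k\|\le2b(R+H)$ for $k\le n$. For $t<n$ it follows that
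$$\|U_t-U_n\|\le2b\sum_{k<n}X_k\le4b^2n(R+H)+2bH .$$
Therefore
$$\|E_3\|\le4b^2n^2R+(4b^2n^2+2bn)H+n\|\omega_n\|+\sum_{t<n}\|\omega_t\| .$$

Put $\pi_n=\beta(1-\beta)^{n-1}$, so that $\mathbb P(\theta=n)=(1-\beta)\pi_n$. For $j<n$ we have $\mathbb E[\mathbf 1_{\theta=n}\|v_j\|^2]\le\pi_n\sigma^2$. To see this, discard the requirement $o_j=0$. The earlier indicators are $\mathcal F_j$-measurable, and the later ones are independent of $\mathcal F_{j+1}$. The same bound holds for $\omega_j$ with $j\le n$, since $o_j$ is independent of $(\mathcal F_j,\omega_j)$. Minkowski's inequality gives
$$\mathbb E\big[\mathbf 1_{\theta=n}\|E_3\|^2\big]\lesssim\pi_n\big((1-\beta)b^4n^4R^2+n^2(1+bn)^4\sigma^2\big).$$
Using $\sum_n\pi_nn^k\le k!/\beta^k$ and $b\le2\beta$, we get $\mathbb E\|E_3\|^2\lesssim\Psi_1+\sigma^2/\beta^2$. Adding the three bounds and using $1/\beta\le T$ proves the lemma. ∎

### C. Lower Bounds for Every Adversary

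We say that a prior *forces* a quantity $A$ if $\liminf_t\mathbb E\|e_t\|^2\gtrsim A$ for every adversary. We may assume $A>0$. All our constructions are scalar. They extend to $\mathbb R^d$ by adding $\frac m2x_i^2$ to the objective for each further coordinate and keeping those coordinates at zero.

We use two observations repeatedly. First, if $x^{\rm s}_t+\xi_t$ is deterministic and converges, then $x^{\rm c}_t$ converges in $L^2$ to the same limit. It then suffices to bound the error in estimating that limit.

Second, suppose that two equally likely systems have targets at distance $Z$, and that their views have total variation distance at most $\mathrm{TV}$. The squared distances from any point to the two targets sum to at least $Z^2/2$. Hence every estimator has mean squared error at least
$$Z^2(1-\mathrm{TV})/4. \tag{9}$$
This is Le Cam's two-point bound [12, Ch. 2].

**Lemma 2.** *A prior on admissible systems with $x^{\rm s}_0=0$ and $v_t=\omega_t=0$ forces $\Psi_1$.*

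*Proof.* We divide the early rounds into blocks. In each block we change the distance traveled without changing any upload outside the block. Let
$$\alpha=\eta L,\qquad B=\lfloor\min\{1/\beta,1/b\}\rfloor,\qquad n=BK,\qquad J=\lfloor1/(Bb)\rfloor .$$
Then $B,J\ge1$, $\alpha n=Bb$ and $\alpha nJ\le1$. Draw independent uniform signs $\epsilon_0,\dots,\epsilon_{J-1}$. For $0\le j<J$ and $0\le i<n$, set
$$\phi_{jn+i}=\epsilon_j\min\{i+\tfrac12,\ n-i-\tfrac12\},$$
and set $\phi_k=0$ for $k\ge Jn$. Define
$$u_k=\frac{\alpha R}3\exp\Big(-\frac{7\alpha k}8+\frac{\alpha\phi_k}8\Big).$$
Since $|\phi_{k+1}-\phi_k|\le1$ and $\alpha\le1$,
$$1-\eta L\le e^{-\alpha}\le u_{k+1}/u_k\le e^{-3\alpha/4}\le1-\alpha/2\le1-\eta m .$$
By Proposition 2, the $u_k$ are the gradient steps, from $0$, of an $m$-strongly convex and $L$-smooth objective. Its minimizer is $x^*=\sum_ku_k\le2u_0/\alpha\le R$, so the system is admissible.

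The minimizer has the form $x^*=\text{const}+\sum_j\epsilon_jz_j$, where
$$z_j=\frac{\alpha R}3\sum_{k=jn}^{(j+1)n-1}e^{-7\alpha k/8}\sinh\frac{\alpha|\phi_k|}8\ge\frac{\alpha R}{3e}\cdot\frac\alpha8\cdot\frac{n^2}4=\frac{(Bb)^2R}{96e}.$$
The upload in round $t$ is $\xi_t=\sum_{k=tK}^{(t+1)K-1}u_k$. It depends on $\epsilon_j$ only when $jB\le t<(j+1)B$. The adversary sees none of these $B$ rounds with probability
$$(1-\beta)^B\ge(1-\beta)^{1/\beta}\ge(1-\beta)/e. \tag{10}$$

Reveal to the adversary all $(\delta_t,\mu_t)$ and the sign of every block that contains an interception. This information determines the view, and the remaining signs stay independent and uniform. The mean squared error for $x^*$ is therefore at least
$$(1-\beta)^B\sum_jz_j^2\gtrsim(1-\beta)J(Bb)^4R^2 .$$
Since $J\ge1/(2Bb)$ and $Bb\ge\frac12\min\{1,b/\beta\}$, this is $\gtrsim\Psi_1$. ∎

For the next two lemmas, let $\rho=(1-\eta m)^K$ and $\kappa=1-\rho$. By (3), $\frac34a\le\kappa\le a\le\frac12$. We use $1-\frac32x\ge e^{-3x}$ for $0\le x\le\frac12$. For $h,A,c>0$, we also use
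$$\sum_{t\ge0}\min\{h,Ae^{-ct}\}\ge\int_0^\infty\frac{hAe^{-ct}}{h+Ae^{-ct}}\,dt=\frac hc\log\Big(1+\frac Ah\Big). \tag{11}$$

**Lemma 3.** *Each of $R_0^2$, $D^2/a^2$ and $\Psi_2$ is forced by two equally likely admissible systems with identical uploads.*

*Proof.* In each case we take $\omega_t=0$ and apply (9) with $\mathrm{TV}=0$.

For $R_0^2$, take $x^{\rm s}_0=\pm R_0$, $f(x)=\frac m2(x-x^{\rm s}_0)^2$ and $v_t=0$. All uploads vanish, and the models differ by $2R_0$.

For $D^2/a^2$, let $j\in\{1,2\}$, $f_j(x)=\frac{jm}2x^2$ and $\kappa_j=1-(1-j\eta m)^K$. Then $\kappa_1=\kappa$ and $\kappa_2\ge1-\rho^2\ge\frac32\kappa$. Let the server follow $x^{\rm s}_t=D(1-\rho^t)/\kappa_j$. Both systems upload $\xi_t=-D(1-\rho^t)$, and
$$v_t=D\rho^t\kappa/\kappa_j+D(1-\rho^t)\in[0,D].$$
The client models converge to $D/\kappa_j-D$. These limits differ by at least $D/(3a)$.

For $\Psi_2$, the first system has $f(x)=\frac m2(x-R)^2$, $x^{\rm s}_0=0$ and $v_t=\min\{D,U_t/2\}$. Here $U_t=\kappa(R-x^{\rm s}_t)$, so
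$$e^{-3at}R\le R-x^{\rm s}_t\le\rho^tR .$$
By (11) and the concavity of the logarithm,
$$\sum_tv_t\ge\frac D{3a}\log\Big(1+\frac{3aR}{8D}\Big)\ge\frac D{8a}\log\Big(1+\frac{aR}D\Big).$$

The client never evaluates a gradient inside the intervals $(x^{\rm s}_t+U_t,\,x^{\rm s}_{t+1})$. We obtain the second system by halving these intervals. Let $\chi:\mathbb R\to\mathbb R$ be the Lipschitz map with $\chi(0)=0$, slope $\frac12$ on these intervals, and slope $1$ elsewhere. Define $\tilde f$ by $\tilde f'=f'\circ\chi^{-1}$, and let the server follow $\chi(x^{\rm s}_t)$.

The difference quotients of $\tilde f'$ lie in $[m,2m]\subseteq[m,L]$. On $[x^{\rm s}_t,x^{\rm s}_t+U_t]$, which contains all local iterates of round $t$, the map $\chi$ is a translation. The second system therefore has the same uploads, and its mismatch is $v_t/2$. Its minimizer and limit is $\chi(R)=R-\frac12\sum_tv_t\in[0,R]$, so it is admissible. The two limits differ by $\frac12\sum_tv_t\gtrsim\sqrt{\Psi_2}$. ∎

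**Lemma 4.** *Each of $\nu^2/a$ and $\Psi_3$ is forced by a prior on admissible systems.*

*Proof.* For $\nu^2/a$, take $f(x)=\frac m2x^2$ and $x^{\rm s}_0=0$. Let all $v_t,\omega_t$ be independent $N(0,\nu^2)$ variables, independent of sampling and eavesdropping. Then
$$x^{\rm s}_{t+1}=\rho x^{\rm s}_t+v_t,\qquad \xi_t=-\kappa x^{\rm s}_t+\omega_t .$$
Condition on all $(\delta_k,\mu_k)$. If $\tau_t=n\ge0$, then $x^{\rm c}_t=x^{\rm s}_n+\xi_n$ and the view is a function of $\xi_0,\dots,\xi_n$. The error is thus at least $P_n=\operatorname{Var}(x^{\rm s}_n\mid\xi_0,\dots,\xi_n)$. Gaussian conditioning gives the Kalman recursion
$$P_0=0,\qquad \frac1{P_{n+1}}=\frac1{\rho^2P_n+\nu^2}+\frac{\kappa^2}{\nu^2}.$$
The update map is increasing and bounded, so $P_n$ increases to a fixed point $P$. The number $z=\kappa P/\nu^2$ solves $2z+\rho^2z^2=1$. Hence $z\ge\frac13$ and $P\ge\nu^2/(3a)$. Since $\tau_t\to\infty$ almost surely, this system forces $\nu^2/a$.

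For $\Psi_3$, take $x^{\rm s}_0=0$, $v_t=0$ and independent $\omega_t\sim N(0,\nu^2)$. For $h>0$, consider the step sequences
$$u_k=\eta mR\,(1-\tfrac32\eta m)^k,\qquad \tilde u_k=u_k+\tfrac12\min\{u_k,h\}.$$
We have $\tilde u_{k+1}\ge(1-\frac32\eta m)\tilde u_k$ and $\tilde u_k-\tilde u_{k+1}\ge\frac32\eta m\,u_k\ge\eta m\,\tilde u_k$. Both sequences sum to at most $R$, so Proposition 2 gives two admissible systems. By (11), their minimizers differ by
$$Z=\frac12\sum_k\min\{u_k,h\}\ge\frac h{6\eta m}\log\Big(1+\frac{\eta mR}h\Big). \tag{12}$$

The product $hZ$ increases continuously from $0$ to $\infty$ with $h$. Choose $h$ so that $\beta KhZ=\nu^2$. The differences between the mean uploads of the two systems lie in $[0,Kh/2]$ and sum to $Z$. The Kullback–Leibler divergence between the views is therefore at most
$$\frac\beta{2\nu^2}\cdot\frac{Kh}2\cdot Z=\frac14 .$$
Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, gives $\mathrm{TV}\le\frac12$. By (9), $\mathbb E|x^{\rm a}_t-x^*|^2\ge Z^2/8$. Since $\mathbb E|x^{\rm c}_t-x^*|^2\to\nu^2$,
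$$\liminf_t\mathbb E|e_t|^2\ge Z^2/16-\nu^2. \tag{13}$$

It remains to compare $Z^2$ with $\Psi_3$. Our choice of $h$ gives $h/(\eta m)=V/Z$. With $z=Z/\sqrt V$ and $r=R/\sqrt V$, inequality (12) becomes $6z^2\ge\log(1+rz)$. If $rz\le1$, this gives $z\ge r/9$. If $rz>1$, it gives $z\ge\frac13$, and then
$$6z^2\ge\log(1+r/3)\ge\tfrac16\log(1+r^2).$$
In both cases $Z^2\ge\Psi_3/81$.

If $\nu^2\le Z^2/32$, then (13) shows that this prior forces $\Psi_3$. Otherwise $\Psi_3\lesssim\nu^2\le\nu^2/a$, and the first system of the proof forces $\Psi_3$. ∎

### D. The Minimax Protection

We can now state the main result.

**Theorem 2.** *Assume (3), and let*
$$\boxed{\begin{aligned}\Psi={}&R_0^2+(1-\beta)\min\Big\{1,\frac b\beta\Big\}^3R^2+\frac{D^2}{a^2}\Big(1+\log^2\Big(1+\frac{aR}D\Big)\Big)\\&+\frac{\nu^2}a\Big(1+\frac1\beta\log\Big(1+\frac{a\beta R^2}{\nu^2}\Big)\Big).\end{aligned}}$$

1. *There is a prior on admissible systems under which every adversary satisfies $\liminf_t\mathbb E\|e_t\|^2\gtrsim\Psi$.*
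2. *There is an adversary, using $O(d)$ operations per round, that satisfies $\limsup_t\mathbb E\|e_t\|^2\lesssim\Psi$ on every admissible system.*

*Consequently,*
$$\inf_{\text{adversaries}}\ \sup_{\text{admissible systems}}\ \limsup_{t\to\infty}\mathbb E\|e_t\|^2\asymp\Psi .$$

*Proof.* We have $\Psi=R_0^2+D^2/a^2+\nu^2/a+\Psi_1+\Psi_2+\Psi_3$. Lemmas 2–4 supply a prior for each of these six terms. The prior for the largest term proves part 1.

For part 2, let $W=\Psi_1+D^2/a^2+V$. Since $\Psi_3\ge(\log2)\min\{R^2,V\}$,
$$\min\{R^2,W\}\lesssim\Psi. \tag{14}$$
If $R^2\le W$, then $R^2\lesssim\Psi$. The same holds if $b>2\beta$, because then $\beta<\frac12$ and $\Psi_1\ge R^2/2$. In these cases $x^{\rm a}_t=0$ suffices, by Proposition 1(b). If $W=0<R$, then $\beta=1$ and $D=\nu=0$. The running sum of the uploads then has error exactly $x^{\rm s}_0$.

In the remaining case, $b\le2\beta$ and $0<W<R^2$. Set
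$$\Lambda=1+\log(R^2/W),\qquad T=\lceil\Lambda/a\rceil,\qquad \hat x=\sum_{k<T}\hat\xi_k .$$
Then $1/\beta\le1/a\le T\le2\Lambda/a$. The adversary outputs $\hat x$ once $t\ge\max\{T,\theta+1\}$, and $0$ before. It stores only a running sum and the last intercepted message. By dominated convergence, $x^{\rm a}_t\to\hat x$ in $L^2$. Now write
$$x^{\rm c}_t-\hat x=(x^{\rm c}_t-x^*)+(x^*-x^{\rm s}_T)+(x^{\rm s}_T-x^{\rm s}_0-\hat x)+x^{\rm s}_0 .$$
Proposition 1(b), Lemma 1 and $e^{-aT}R^2\le W$ give
$$\limsup_t\mathbb E\|e_t\|^2\lesssim R_0^2+S+W+\Lambda^2D^2/a^2+\Lambda V .$$
By (14), $W\lesssim\Psi$. If $D>0$, then $D^2/a^2\le W<R^2$ gives $\Lambda\lesssim\log(1+aR/D)$. If $\nu>0$, then $V\le W<R^2$ gives $\Lambda\lesssim\log(1+R^2/V)$. The last two terms are therefore $\lesssim\Psi_2+\Psi_3$, which proves part 2.

The minimax statement follows because the prior in part 1 has finite support. ∎

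*Remark 2.* The terms of $\Psi$ describe four sources of protection: a secret initial model, unseen rounds, systematic mismatch, and noise. The probabilities $p$ and $\gamma$ enter only through their product.

The systems that force $R_0^2$ and $\Psi_1$ are plain FedAvg with identical clients. Those that force $\Psi_2$ add only a server learning rate that varies in $[1,\frac32]$ and is unknown to the adversary. The other constructions use the general servers allowed by (A3). For a fixed and known aggregation rule, part 2 still holds, but we do not claim that the terms in $D$ and $\nu$ are then tight. ∎

*1) Perfect Eavesdropping Case.* Let $\gamma=1$, with identical clients and a public initial model, so that $R_0=D=\nu=0$. The protection is of order $(1-p)\min\{1,\eta KL/p\}^3R^2$. It is positive whenever $p<1$ and $R>0$, but it vanishes like $\eta^3$ as the learning rate decreases.

In the same setting, consider the linear adversary with $x^{\rm a}_0=0$ and with $\zeta^{\rm a}_t=0$, the choice used in the experiments of [5]. Its mean estimate tends to $px^*$. Its final error is therefore at least $(1-p)^2\|x^*\|^2$ for every $\eta$. Measuring protection against this adversary can overstate it by an unbounded factor.

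*2) Clients Sending Local Models.* Under FLOP, an adversary can keep the last intercepted model. The proof of Proposition 1(b), with $\beta$ in place of $p$, gives $\limsup_t\mathbb E\|x^{\rm a}_t-x^*\|^2\le2S$. Its final error is thus at most $8S$. So FLIP can improve the order of protection only through $R_0^2$, $\Psi_1$, $\Psi_2$ and $\Psi_3$.

### E. Nonconvex Objectives

We finally replace (A1) by a weaker condition, and (3) by $b\le1$.

- **(A1′)** $\nabla f$ is $L$-Lipschitz, and $f(x^{\rm s}_0)-\inf f\le LR^2/2$.

**Theorem 3.** *Consider the systems satisfying (A1′), (A2) and (A3). If $D=\nu=0$, the conclusions of Theorem 2 hold with*
$$\Psi=R_0^2+(1-\beta)\min\big\{(b/\beta)^3,\ b/\beta\big\}R^2 .$$
*If $D+\nu>0$, there is a prior under which $\mathbb E\|e_t\|^2\to\infty$ for every adversary.*

*Proof.* Let $D=\nu=0$. The server trajectory is deterministic, and Proposition 1(a) gives $\sum_t\|\xi_t\|^2\le bR^2$. Since $\xi_t\to0$ and $t-\tau_t$ has a geometric tail, $\mathbb E\|x^{\rm c}_t-x^{\rm s}_t\|^2\to0$. For the upper bound it therefore suffices to estimate $x^{\rm s}_t-x^{\rm s}_0$.

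If $b>\beta$, use the Horvitz–Thompson estimator $\sum_{k<t}o_k\xi_k/\beta$ [13]. Its mean squared error is at most $(1-\beta)bR^2/\beta$.

If $b\le\beta$, use $\mathbf 1_{\theta<t}\sum_{k<t}\hat\xi_k$. In the decomposition of Lemma 1 with $T=t$, we have $E_1=0$, and (8) bounds $E_2$. The Cauchy–Schwarz inequality gives
$$\|E_3\|\le2b\,\theta\sum_{k<\theta}\|\xi_k\|\le2(b\theta)^{3/2}R,$$
and $\mathbb E\theta^3\le6(1-\beta)/\beta^3$. Both second moments are thus $\lesssim(1-\beta)(b/\beta)^3R^2$. The event $\theta\ge t$ adds at most $(1-\beta)^ttbR^2$, which tends to zero.

For the lower bound, note that (A1) implies (A1′). With $m=L/2$, Lemma 3 gives the term $R_0^2$, and Lemma 2 settles the case $b\le\beta$. If $b>\beta$, let $\alpha=\eta L$, $B=\lfloor1/\beta\rfloor$ and $n=BK$, so that $\alpha n\ge b/(2\beta)>\frac12$. With $u=R\sqrt{\alpha/(6n)}$, set
$$u_k=u\,e^{-\alpha(k-n/2)_+},\qquad \tilde u_k=u\,e^{-\alpha n/2-\alpha(k-n)_+}\le u_k .$$
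Proposition 2 applies to both sequences with $m=0$. Condition (A1′) holds because
$$\frac1\eta\sum_ku_k^2\le\frac{u^2}\eta\Big(1+\frac n2+\frac1{2\alpha}\Big)\le\frac{3nu^2}\eta=\frac{LR^2}2 .$$
For $k\le n/2$ we have $u_k-\tilde u_k\ge u/5$. The two limits thus differ by $Z\ge nu/10$, and $Z^2\gtrsim(b/\beta)R^2$. The sequences agree for $k\ge n$, so the views coincide whenever the first $B$ rounds go unseen. Inequalities (9) and (10) give the required bound.

If $D+\nu>0$, take $f=0$, $x^{\rm s}_0=0$ and $\omega_t=0$, so that all uploads vanish. Let $v_t=\epsilon D+\epsilon_t\nu$, where the prior draws the uniform sign $\epsilon$ and the $\epsilon_t$ are independent uniform signs. Given the view, the variance of $x^{\rm c}_t$ is $(\tau_t)_+^2D^2+(\tau_t)_+\nu^2$, whose mean diverges. ∎

## IV. Conclusion

We replaced the lower bound of [5] by an exact formula and determined, up to absolute constants, the minimax protection that increment uploads give against arbitrary eavesdroppers. With a public initial model, small learning rates and similar clients, this protection can be far smaller than the error of a linear adversary suggests. Sharp constants, and the precise effect of heterogeneity under a fixed and known aggregation rule, remain open.

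## Appendix

### A. Some Useful Results

We use two standard facts about a function with an $L$-Lipschitz gradient. It satisfies the descent inequality $f(x+z)\le f(x)+\langle\nabla f(x),z\rangle+\frac L2\|z\|^2$. If it is also $m$-strongly convex and $\eta L\le1$, then $x\mapsto x-\eta\nabla f(x)$ is $(1-\eta m)$-Lipschitz.

**Proposition 1.** *(a) If $\nabla f$ is $L$-Lipschitz and $b\le1$, then $U$ is $2b$-Lipschitz and $\|U(x)\|^2\le2\eta K\,(f(x)-f(\Phi(x)))$.*

*(b) In an admissible system, $\mathbb E\|x^{\rm s}_t-x^*\|^2\le e^{-at}R^2+2S$ and $\limsup_t\mathbb E\|x^{\rm c}_t-x^*\|^2\le2S$.*

*(c) In an admissible system, $\sum_{t<T}\mathbb E\|x^{\rm s}_{t+1}-x^{\rm s}_t\|^2\lesssim bR^2+T\sigma^2$.*

*Proof.* (a) Let $y_0=x,\dots,y_K=\Phi(x)$ be the local iterates. The map $x\mapsto y_k$ is $(1+\eta L)^k$-Lipschitz. Hence $U=-\eta\sum_{k<K}\nabla f(y_k)$ has Lipschitz constant at most $(1+\eta L)^K-1\le2b$. With $\Gamma=\sum_{k<K}\|\nabla f(y_k)\|^2$, the descent and Cauchy–Schwarz inequalities give
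$$f(\Phi(x))\le f(x)-\tfrac\eta2\Gamma,\qquad \|U(x)\|^2\le\eta^2K\Gamma. \tag{15}$$
The second claim follows.

(b) The map $\Phi$ is $\rho$-Lipschitz and fixes $x^*$. By (A3),
$$\mathbb E\big[\|x^{\rm s}_{t+1}-x^*\|^2\mid\mathcal F_t\big]\le(\rho\|x^{\rm s}_t-x^*\|+D)^2+\nu^2\le\rho\|x^{\rm s}_t-x^*\|^2+\frac{D^2}\kappa+\nu^2 .$$
Iterating gives the first claim, since $\rho\le e^{-a}$ and $D^2/\kappa^2+\nu^2/\kappa\le2S$. The same one-step bound holds with $x^{\rm s}_t+\xi_t=\Phi(x^{\rm s}_t)+\omega_t$ in place of $x^{\rm s}_{t+1}$. The second claim then follows from
$$\mathbb E\|x^{\rm c}_{t+1}-x^*\|^2=(1-p)\,\mathbb E\|x^{\rm c}_t-x^*\|^2+p\,\mathbb E\|x^{\rm s}_t+\xi_t-x^*\|^2 .$$

(c) Take $x=x^{\rm s}_t$ in (15). A gradient step is nonexpansive, so $\|\nabla f(y_k)\|$ is nonincreasing in $k$, and $\|\nabla f(\Phi(x))\|^2\le\Gamma/K$. The descent inequality gives
$$\begin{aligned}\mathbb E[f(x^{\rm s}_{t+1})\mid\mathcal F_t]&\le f(x^{\rm s}_t)-\frac\eta2\Gamma+D\sqrt{\Gamma/K}+\frac L2\sigma^2\\&\le f(x^{\rm s}_t)-\frac\eta4\Gamma+\frac{D^2}{\eta K}+\frac L2\sigma^2 .\end{aligned}$$
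Multiply by $4\eta K$, sum over $t<T$, and use $f(x^{\rm s}_0)-f(x^*)\le LR^2/2$. This yields $\sum_{t<T}\mathbb E\|U_t\|^2\le2bR^2+6T\sigma^2$. The claim follows from (2) and $\mathbb E\|v_t\|^2\le\sigma^2$. ∎

**Proposition 2.** *Let $0\le m\le L$, and let $(u_k)_{k\ge0}$ be a positive summable sequence with $1-\eta L\le u_{k+1}/u_k\le1-\eta m$. Then there is a function $f:\mathbb R\to\mathbb R$ whose derivative has all difference quotients in $[m,L]$, and on which gradient descent from $0$ takes the steps $u_k$. Its minimizer is $x^*=\sum_ku_k$, and $f(0)-f(x^*)\le\sum_ku_k^2/\eta$.*

*Proof.* Let $y_k=\sum_{j<k}u_j$. Set $f'(y_k)=-u_k/\eta$ and $f'(x^*)=0$. Interpolate linearly between consecutive $y_k$, and extend with slope $L$ outside $[0,x^*]$. The result is continuous because $u_k\to0$. Its slope on $[y_k,y_{k+1}]$ is $(1-u_{k+1}/u_k)/\eta\in[m,L]$. By construction, $y_k-\eta f'(y_k)=y_{k+1}$. The last claim follows from $|f'|\le u_k/\eta$ on $[y_k,y_{k+1}]$. ∎
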